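\documentclass[a4paper,10pt,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{{\rm E}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bth}{{\boldsymbol\theta}}
\newcommand{\bpsi}{{\boldsymbol\psi}}
\newcommand{\bphi}{{\boldsymbol\phi}}
\newcommand{\bGam}{{\boldsymbol\Gamma}}
\newcommand{\bx}{{\bf x}}
\newcommand{\be}{{\bf e}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bt}{{\bf t}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\by}{{\bf y}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bC}{{\bf C}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bJ}{{\bf J}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\bR}{{\bf R}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bT}{{\bf T}}
\newcommand{\bU}{{\bf U}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\cA}{\mathcal A}
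\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\MSE}{{\bf MSE}}
\newcommand{\MMSE}{{\bf MMSE}}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemm}[Thm]{Lemma}

\title{Bayesian Cram\'er-Rao Bounds That Are Tight to Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian lower bound is useful when it is both computable and close to the minimum mean-squared error (MMSE). For $N$ conditionally independent and identically distributed samples, the asymptotically tight Bayesian Cram\'er-Rao bound (AT-BCRB) of Aharon and Tabrikian reproduces the $1/N$ term of the MMSE. This paper constructs, for every $k\ge0$ and for vector parameters, an explicit weighted BCRB that reproduces all the terms through $N^{-(k+1)}$ in smooth models. The bound holds for every estimator at every sample size, and it is computed from the prior and from moments of a single sample. Its gap to the MMSE is shown to be $\bGam_{k+2}N^{-(k+2)}+O(N^{-(k+3)})$, with an explicit matrix $\bGam_{k+2}$. No covariance-inequality bound that couples at most $k+1$ samples at a time has a smaller leading gap. For analytic models the gap is at most $(C(k+2)/N)^{k+2}$, uniformly in $k$ and $N$, so the bounds become exponentially tight when $k$ is proportional to $N$. In contrast, the optimally weighted BCRB and the Bayesian Bhattacharyya bounds of any fixed order already miss the $N^{-2}$ term in curved scalar models. The results are illustrated by location, direction-of-arrival, and rate estimation.
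\end{abstract}

\section{Introduction}
In Bayesian estimation under the mean-squared error (MSE) criterion, the limit of performance is the minimum MSE (MMSE). Its evaluation requires the posterior mean for every possible data record, followed by an integration over all records. Lower bounds are used in its place for benchmarking estimators and for designing systems. Their value depends on how easily they are computed and on how much of the MMSE they miss.

Most Bayesian bounds are derived either from binary hypothesis testing \cite{ZZ} or from the covariance inequality \cite{WW}. The Bayesian Cram\'er-Rao bound (BCRB) \cite{VT} is the simplest of the second kind. For $N$ conditionally independent and identically distributed (i.i.d.) samples it requires only the prior and the Fisher information of one sample. In general, however, it misses even the $1/N$ term of the MMSE.

Several refinements keep this simplicity. Borovkov and Sakhanenko \cite{BS} recovered the $1/N$ term by weighting the score with the inverse Fisher information. General weights were studied in \cite{BMZ,GL}, and Tsang \cite{Tsang} characterized the best parameter-dependent weight. Aharon and Tabrikian \cite{AT} gave a matrix form of the weighted BCRB (WBCRB) and proposed the asymptotically tight BCRB (AT-BCRB), whose closed-form weight also accounts for the prior. Young \cite{Young} recently used parameter-dependent weights to sharpen minimax bounds. Higher derivatives of the likelihood lead to Bayesian Bhattacharyya bounds \cite{VT,Koike}. Other refinements apply the covariance inequality to each posterior and average over the observations \cite{Bach}, or combine scores at distant parameter values \cite{SS}. Weights that depend on the observations are admitted in \cite{BMZ,CRE}. To our knowledge, no choice of them computable from single-sample moments was known to be tight to an arbitrary order.

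A separate line of work expands Bayes estimators and their risk in powers of $N^{-1/2}$ \cite{Gusev,Burnashev,GSJ}. The remainders of these expansions have unspecified sign and constant, so a truncated expansion is not a lower bound at any given $N$. Koike and Tanaka \cite{KT} remarked that the relation between their Bhattacharyya-type bound and the expansion in \cite{GSJ} was not well understood.

In this paper we construct bounds that hold at every $N$ and are as accurate as an expansion of any prescribed order. Our contributions are the following:
\begin{itemize}
\item An increasing sequence of explicit matrix bounds $\bB_k$, whose gap to the MMSE is $\bGam_{k+2}N^{-(k+2)}+O(N^{-(k+3)})$ (Theorem \ref{main}). The tightness property of \cite{AT} corresponds to $k=0$.
\item A converse showing that this gap is the smallest possible, to leading order, for auxiliary functions that couple at most $k+1$ samples at a time (Theorem \ref{converse}).
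\item A proof that Bhattacharyya bounds of any fixed order miss the $N^{-2}$ term in curved scalar models (Proposition \ref{bhatt}).
\item For analytic models, an estimate of the gap that is uniform in $k$ and $N$ and yields exponential tightness (Theorem \ref{analytic}).
\end{itemize}

We use the following notation. The parameter $\bth$ has prior density $\pi$ on an open set $\Omega\subseteq\mathbb R^M$. Given $\bth$, the samples $\bx=(x_1,\dots,x_N)$ are i.i.d. with density $p(\cdot|\bth)$, and $f$ is the joint density of $(\bx,\bth)$. We write $\ell=\log p$, $\be=\E[\bth|\bx]-\bth$, and $\MMSE=\E[\be\be^T]$. The Euclidean norm is $|\cdot|$, the $L^q$ norm under $f$ is $\|\cdot\|_q$, the pseudo-inverse is $(\cdot)^\dagger$, and $\succeq$ is the positive-semidefinite order. The symbols $\alpha,\beta$ denote multi-indices, and a coordinate index $i$ also stands for the $i$th unit multi-index. Derivatives are with respect to $\bth$ unless indicated. For $|\alpha|,|\beta|\ge1$,
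\[
\mu_\alpha(\bth)=\E[\partial^\alpha\ell(x_1,\bth)|\bth],\qquad
\xi_\alpha=\partial^\alpha\ell-\mu_\alpha,\qquad
\sigma_{\alpha,\beta}(\bth)=\E[\xi_\alpha\xi_\beta|\bth],
\]
and $\bJ=[\sigma_{i,j}]$ is the Fisher information matrix of one sample. The letters $C,c$ denote positive constants that may change between occurrences. Constants implied by $O(\cdot)$ may depend on the model and on $k$.

Section \ref{background} reviews the WBCRB and explains what limits its tightness. Section \ref{proposed} presents the new bounds and their optimality, and Section \ref{growing} lets the order grow with $N$. Examples and conclusions follow in Sections \ref{examples} and \ref{conclusion}. The longer proofs are collected in the appendices.

\section{Background and Motivation}\label{background}
This section recalls the covariance inequality in a form that exhibits its gap to the MMSE. That form suggests how the weights should be chosen.

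\subsection{Weighted BCRB}
Suppose that $\|\bth\|_2<\infty$. An \emph{auxiliary function} is a square-integrable vector $\bpsi(\bx,\bth)$ with $\E[\bpsi|\bx]={\bf0}$. Put
\[
\bH=-\E[\bth\bpsi^T],\qquad \bG=\E[\bpsi\bpsi^T],\qquad \bB(\bpsi)=\bH\bG^\dagger\bH^T .
\]
For any estimator $\hat\bth$ with finite MSE and any constant matrix $\bC$, expanding the product gives
\begin{equation}\label{square}
\E\big[(\hat\bth-\bth-\bC\bpsi)(\hat\bth-\bth-\bC\bpsi)^T\big]
=\MSE(\hat\bth)-\bB(\bpsi)+(\bC-\bH\bG^\dagger)\bG(\bC-\bH\bG^\dagger)^T .
\end{equation}
Hence $\MSE(\hat\bth)\succeq\bB(\bpsi)$, which is the Weiss-Weinstein family \cite{WW}. The same identity shows that appending entries to $\bpsi$ cannot decrease $\bB(\bpsi)$.

For a row vector $\bw(\bx,\bth)$ of length $M$, define
\begin{equation}\label{stein}
\cA\bw=\frac1{Nf}\sum_{i=1}^M\partial_i(fw_i).
\end{equation}
On a matrix, $\cA$ acts row by row and returns a column vector. The WBCRB is $\bB(\cA\bW)$, where $\bW$ does not depend on $\bx$. The choice $\bW=\bI$ gives the BCRB, and $\bW=(N\bJ+\nabla\log\pi\,\nabla^T\log\pi)^{-1}$ gives the AT-BCRB.

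\subsection{WBCRB Tightness}
Applying \eqref{square} to the posterior mean, we obtain
\begin{equation}\label{gap}
\MMSE-\bB(\bpsi)\preceq\E\big[(\be-\bC\bpsi)(\be-\bC\bpsi)^T\big],
\qquad\text{with equality for }\bC=\bH\bG^\dagger .
\end{equation}
Thus the gap is the error in approximating $\be$ by $\bC\bpsi$.

We say that a function has \emph{interaction order at most $d$} if it is a sum of terms, each of which depends on $\bth$ and on at most $d$ samples and is square-integrable given $\bth$. The auxiliary function of every WBCRB has interaction order at most one. The posterior mean generally contains products of two or more samples, which no choice of $\bW(\bth)$ can reproduce.

We therefore let $\bW$ depend on $\bx$. If $\bth+\cA\bW$ does not depend on $\bth$, then it equals its conditional mean $\E[\bth|\bx]$, and the gap vanishes. Solving this equation exactly amounts to computing the posterior mean. The next section solves it to any prescribed order by polynomials in sample averages, whose expectations are elementary.

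\section{The Proposed Bound}\label{proposed}
Subsection \ref{weights} constructs the weights, Subsection \ref{bound} states the bound and its tightness, and Subsection \ref{optimality} shows that it is optimal. We assume the following regularity conditions.
\begin{itemize}
\item[C1)] The densities $\pi$ and $p$ are positive and infinitely differentiable in $\bth\in\Omega$, $\|\bth\|_2<\infty$, and $\bJ\succ{\bf0}$. The functions $\mu_\alpha,\sigma_{\alpha,\beta}$ are finite and infinitely differentiable. Differentiation under the integral sign is valid, in the sense that $\mu_i=0$ and $\partial_i\mu_\alpha=\mu_{\alpha+i}+\sigma_{\alpha,i}$.
\item[C2)] There is a measurable $r:\Omega\to(0,\frac12]$ such that $\{\bt:|\bt-\bth|\le r(\bth)\}\subset\Omega$, and such that $1/r(\bth)$ and $\sup_{|\bt-\bth|\le r(\bth)}|h(x_1,\bt)|$ have finite moments of all orders. Here $h$ is any of $\nabla\ell$, $\nabla\log\pi$, $\bJ^{-1}$, $\mu_\alpha$, $\sigma_{\alpha,\beta}$, or any partial derivative of these.
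\item[C3)] Some estimator $\tilde\bth$ satisfies $\|\tilde\bth-\bth\|_q=O(N^{-1/2})$ for every $q<\infty$.
\end{itemize}
Condition C2 admits Gaussian and log-normal priors, as well as compactly supported priors such as $\pi\propto\exp(-1/(1-|\bth|^2))$. Condition C3 excludes global ambiguities. The estimator $\tilde\bth$ need not be efficient, and it plays no role in computing the bound.

\subsection{Observation-Dependent Weights}\label{weights}
The weights are polynomials in $1/N$ and in the centered averages
\[
Z_\alpha(\bx,\bth)=\frac1N\sum_{n=1}^N\xi_\alpha(x_n,\bth).
\]
To keep track of their size, introduce indeterminates $z_\alpha$ of \emph{grade} one and $\eps$ of grade two. We work with formal series $F=\sum_{j\ge0}F_j$. Each $F_j$ is a polynomial in finitely many indeterminates, homogeneous of grade $j$, whose coefficients are smooth functions of $\bth$. A polynomial is identified with the function of $(\bx,\bth)$ obtained by setting $z_\alpha=Z_\alpha$ and $\eps=1/N$. Infinite series are never evaluated in this way.

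By C1, $\partial_iZ_\alpha=Z_{\alpha+i}-\sigma_{\alpha,i}$. Differentiation in $\theta_i$ is therefore represented by
\[
D_i=D_i^0+D_i^-,\qquad
D_i^0=\partial_i+\sum_\alpha z_{\alpha+i}\frac{\partial}{\partial z_\alpha},\qquad
D_i^-=-\sum_\alpha\sigma_{\alpha,i}\frac{\partial}{\partial z_\alpha},
\]
where $\partial_i$ acts on the coefficients. The operator $D_i^0$ preserves the grade and $D_i^-$ lowers it by one. Write $y_i=z_i$ for the normalized score. Then \eqref{stein} becomes
\[
\cA\bw=\sum_iy_iw_i+\eps\,\delta\bw,\qquad
\delta\bw=\sum_i(D_i+\partial_i\log\pi)w_i .
\]
We split $\cA=\cA'+\cA''$, where $\cA'\bw=\sum_i(y_i+\eps D_i^-)w_i$ raises the grade by one and $\cA''$ raises it by two.

Put $u_\alpha=\mu_\alpha+z_\alpha$, so that $D_iu_\alpha=u_{\alpha+i}$. The observed information $\hat\bJ=[-u_{i+j}]=\bJ-[z_{i+j}]$ is invertible by the Neumann series. For a series $g$, define
\begin{equation}\label{PK}
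V_i=\sum_j[\hat\bJ^{-1}]_{ij}D_j,\qquad
\cP g=\sum_{|\alpha|\ge0}\frac{\by^\alpha V^\alpha g}{\alpha!},\qquad
\cK_ig=\sum_{|\alpha|\ge0}\frac{\by^\alpha V^{\alpha+i}g}{\alpha!\,(|\alpha|+1)},
\end{equation}
and let $\cK g$ be the row $(\cK_1g,\dots,\cK_Mg)$. These operators act on column vectors entry by entry. Finally, set
\begin{equation}\label{Wdef}
\bg_l=(\delta\cK)^l\bth,\qquad
\bW=\sum_{l\ge0}\eps^l\cK\bg_l,\qquad
\bS=\sum_{l\ge0}\eps^l\cP\bg_l .
\end{equation}
The grade-$j$ parts $\bW_j$ (an $M\times M$ matrix) and $\bS_j$ (a vector) are obtained by finitely many differentiations. In particular, $\bW_0=\bJ^{-1}$ and $\bS_0=\bth$.

The series $\cP\bth$ is the classical series reversion for the root of the likelihood equation. Repeated integration by parts is a known route to posterior expansions \cite{Weng}, and the geometric series in \eqref{Wdef} follows the homological perturbation formula for Laplace-type integrals \cite{GJF}. What matters here is that every truncation of $\bW$ gives a valid lower bound.

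\begin{Lemm}[Formal equality condition]\label{formal}
$\bth+\cA\bW=\bS$, and $D_i\bS={\bf0}$ for all $i$.
\end{Lemm}
\begin{proof}
The derivation $[D_i,D_j]$ annihilates the coefficients, $\eps$, and every $u_\alpha$, so it is zero. Consequently $[V_i,V_j]=\sum_la_lD_l$ for some series $a_l$. Since $D_ly_n=-\hat J_{ln}$, the series $V_iy_n$ equals $-1$ if $i=n$ and $0$ otherwise. Hence $[V_i,V_j]$ annihilates every $y_n$, and the invertibility of $\hat\bJ$ forces $a_l=0$. Thus the $V_i$ commute, and \eqref{PK} is unambiguous. Now
\[
V_i\cP g=\sum_\alpha\frac{\by^\alpha V^{\alpha+i}g-\alpha_i\by^{\alpha-i}V^\alpha g}{\alpha!}=0 .
\]
As $D_i=\sum_j\hat J_{ij}V_j$, this gives $D_i\bS={\bf0}$. Next, for $\beta\ne0$ the coefficient of $\by^\beta V^\beta g$ in $\sum_iy_i\cK_ig$ is $\sum_i\beta_i/(\beta!\,|\beta|)=1/\beta!$. Therefore $\sum_iy_i\cK_ig=\cP g-g$, and
\[
\cA\bW=\sum_{l\ge0}\big(\eps^l\cP\bg_l-\eps^l\bg_l+\eps^{l+1}\bg_{l+1}\big)=\bS-\bth.\qedhere
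\]
\end{proof}

\subsection{The BCRB of Order $k$}\label{bound}
Truncating $\bW$ at grade $k$ gives the desired rate. To obtain the best constant as well, we add a part of $\bW_{k+1}$ that has lower degree in $z$. Let $\bQ_m$ and $\bT_m$ be the grade-$m$ parts of $\cK\bth$ and $\cP\bth$. These are the $\eps$-free parts of $\bW_m$ and $\bS_m$, and $\bT_{m+1}=\bQ_m\by$. Using Wick ordering \cite{Janson}, define
\[
\wick F=\exp(-\eps\cL/2)F,\qquad
\cL=\sum_{\alpha,\beta}\sigma_{\alpha,\beta}\frac{\partial^2}{\partial z_\alpha\partial z_\beta},\qquad
\bU_k=\bW_{k+1}-\wick{\bQ_{k+1}} .
\]
The matrix $\bU_k$ is divisible by $\eps$, so its degree in $z$ is at most $k-1$, and $\bU_0={\bf0}$. Let $\bW^{(k)}$ be the vertical stack of $\bW_0,\dots,\bW_k,\bU_1,\dots,\bU_k$. The \emph{BCRB of order $k$} is
\begin{equation}\label{Bk}
\bB_k=\frac1{N^2}\,\E[\bW^{(k)}]^T\,\bG_k^\dagger\,\E[\bW^{(k)}],\qquad
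\bG_k=\E\big[(\cA\bW^{(k)})(\cA\bW^{(k)})^T\big].
\end{equation}

To describe its gap, write $\bT_m=\sum\bt_{\alpha_1\dots\alpha_m}(\bth)z_{\alpha_1}\cdots z_{\alpha_m}$, with coefficients symmetric in the $m$ multi-indices, and put
\begin{equation}\label{Gamma}
\bh_m(x_1,\dots,x_m,\bth)=\sum\bt_{\alpha_1\dots\alpha_m}(\bth)\prod_{j=1}^m\xi_{\alpha_j}(x_j,\bth),\qquad
\bGam_m=m!\,\E[\bh_m\bh_m^T].
\end{equation}
We also define the one-step estimator
\[
\hat\bth_k=\tilde\bth+\Pi\big(\bR_k(\bx,\tilde\bth)\big),\qquad \bR_k=\bS_1+\dots+\bS_{k+1},
\]
where $\Pi$ is the projection onto the closed unit ball. The correction is taken to be zero if $\tilde\bth\notin\Omega$.

\begin{Thm}[Tightness to every order]\label{main}
Let $k\ge0$.
\begin{enumerate}
\item Under C1 and C2, for every $N\ge1$ and every estimator with finite MSE,
\[
\MSE(\hat\bth)\succeq\bB_{k+1}\succeq\bB_k .
\]
The matrices $\E[\bW^{(k)}]$ and $\bG_k$ are polynomials in $1/N$. Their coefficients are prior averages of polynomials in $\bJ^{-1}$, $\nabla\log\pi$, single-sample moments of the $\partial^\alpha\ell$, and derivatives of these functions.
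\item Under C1--C3,
\begin{equation}\label{maingap}
\MMSE-\bB_k=\frac{\bGam_{k+2}}{N^{k+2}}+O\big(N^{-(k+3)}\big).
\end{equation}
The same relation holds with $\MSE(\hat\bth_{k+1})$ in place of $\MMSE$.
\end{enumerate}
\end{Thm}
\begin{proof}
See Appendix \ref{appmain}.
\end{proof}

Once finitely many coefficients have been computed, \eqref{Bk} is available for all $N$, without integration over the joint sample space. The bound $\bB_0$ is the known bound with weight $\bJ^{-1}$ \cite{BS,GL}. One may also append the auxiliary function of the AT-BCRB to $\cA\bW^{(k)}$. The resulting bound dominates the AT-BCRB at every $N$ and, by Theorem \ref{converse} below, still satisfies \eqref{maingap}.

For $M=1$ the subscripts of $z,u,\mu,\sigma$ are orders of differentiation, and
\begin{equation}\label{scalarK}
\cK\theta=\frac1{\hat J}+\frac{yu_3}{2\hat J^3}+\frac{y^2}6\Big(\frac{u_4}{\hat J^4}+\frac{3u_3^2}{\hat J^5}\Big)+\cdots,\qquad \hat J=J-z_2 .
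\end{equation}
The three weights that define $B_1$ are $W_0=1/J$ and
\begin{equation}\label{W1}
W_1=\frac{z_2}{J^2}+\frac{\mu_3y}{2J^3},\qquad
U_1=\eps\Big[\frac{(\log\pi)''}{J^2}+\frac{\mu_3(\log\pi)'+\mu_4+\sigma_{1,3}+2\sigma_{2,2}}{2J^3}+\frac{\mu_3(2\mu_3+3\sigma_{1,2})}{2J^4}\Big].
\end{equation}

\subsection{Optimality of the Proposed Bound}\label{optimality}
The function $\cA\bW^{(k)}$ has degree at most $k+1$ in $z$, and hence interaction order at most $k+1$. The next theorem applies to every auxiliary function of that order. It need not be polynomial or of the form \eqref{stein}, and it may depend on $N$ in any way.

\begin{Thm}[Converse]\label{converse}
Under C1--C3, for each $k\ge0$ there is a constant $C_k$ such that, for every $N$ and every auxiliary function $\bpsi$ of interaction order at most $k+1$,
\[
\MMSE-\bB(\bpsi)\succeq\frac{\bGam_{k+2}}{N^{k+2}}-\frac{C_k}{N^{k+3}}\bI .
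\]
\end{Thm}
\begin{proof}
See Appendix \ref{appconverse}.
\end{proof}

The case $k=0$ covers every parameter-dependent weight, including those of \cite{AT,Tsang,Young}. All these bounds lie below $\bB_1$ by at least $\bGam_2N^{-2}-O(N^{-3})$.

For $M=1$, the constants can be related to Efron's statistical curvature \cite{Efron}, given by $\kappa^2=(\sigma_{2,2}-\sigma_{1,2}^2/J)/J^2$. We call the model \emph{curved} if $\kappa(\theta)\ne0$ with positive prior probability.

\begin{Prop}[Relation to statistical curvature]\label{curv}
Under C1 and C2, for $M=1$ and $m\ge2$,
\[
\Gamma_2=\E\Big[\frac{\kappa^2}J+\frac{(2\sigma_{1,2}+\mu_3)^2}{2J^4}\Big],\qquad
\Gamma_m\ge(m-1)!\;\E\Big[\frac{\kappa^{2m-2}}J\Big].
\]
\end{Prop}
\begin{proof}
Put $\nu=z_2-\sigma_{1,2}y/J$. Given $\theta$, the corresponding single-sample variable $\xi_2-\sigma_{1,2}\xi_1/J$ is uncorrelated with $\xi_1$ and has variance $J^2\kappa^2$. From $\cP\theta=\theta+y\cK\theta$ and \eqref{scalarK},
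\begin{equation}\label{Tm}
T_m=\frac{y\nu^{m-1}}{J^m}+y^2F_{m-2},\qquad F_0=\frac{2\sigma_{1,2}+\mu_3}{2J^3},
\end{equation}
with $F_{m-2}$ homogeneous of degree $m-2$. In \eqref{Gamma}, two products of $m$ linear factors contribute the sum, over all matchings of their factors, of the products of covariances. The two terms of \eqref{Tm} are therefore orthogonal, because every matching pairs a factor $y$ with a factor $\nu$. The first term contributes $(m-1)!\,J(J^2\kappa^2)^{m-1}/J^{2m}$. The second contributes a nonnegative amount, which equals $2J^2F_0^2$ when $m=2$.
\end{proof}

The two terms of $\Gamma_2$ are those of the non-Bayesian theory of second-order efficiency \cite{Efron}. In a curved model every $\Gamma_m$ is positive, so each step from $B_k$ to $B_{k+1}$ gains exactly one power of $N$. Adding higher derivatives of the likelihood $f_{\bx|\theta}$ does not have this effect.

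\begin{Prop}[Comparison with Bhattacharyya bounds]\label{bhatt}
Assume C1--C3 and $M=1$, and fix $d$. For each $N$, let $\bpsi$ be an auxiliary function whose entries are linear combinations of $\partial^jf_{\bx|\theta}/f_{\bx|\theta}$, $0\le j\le d$, with coefficients that are arbitrary functions of $\theta$ and $N$. Then
\[
\liminf_{N\to\infty}N^2\big(\MMSE-\bB(\bpsi)\big)\ge\E[\kappa^2/J].
\]
\end{Prop}
\begin{proof}
See Appendix \ref{appbhatt}.
\end{proof}

\section{Extension to Growing Order}\label{growing}
Theorem \ref{main} treats a fixed $k$. For analytic models the dependence on $k$ can also be controlled. Assume that for some constants $r_0\in(0,1]$ and $c_0\ge1$:
\begin{itemize}
\item[C4)] $\Omega=\mathbb R^M$ and $\bJ^{-1}\preceq c_0\bI$. For every $\bth$, the functions $\nabla\ell(x,\cdot)$ and $\nabla\log\pi$ extend holomorphically to the polydisc of radius $r_0$ about $\bth$, where they are bounded by $b(x,\bth)$ and $b_\pi(\bth)$, respectively. For all $q\ge1$ and all $\bth$, $\E[b^q(x_1,\bth)|\bth]\le(c_0q)^q$, and $\|b_\pi\|_q\le c_0\sqrt q$.
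\item[C5)] $\|\tilde\bth-\bth\|_q\le c_0\sqrt{q/N}$ for $2\le q\le N/c_0$.
\end{itemize}
No log-concavity is required, and the posterior may be multimodal.

\begin{Thm}[Exponential tightness]\label{analytic}
Under C1--C5 there is a constant $C$, independent of $k$ and $N$, such that
\begin{equation}\label{uniform}
0\le\tr(\MMSE-\bB_k)\le\Big(\frac{C(k+2)}N\Big)^{k+2}\qquad\text{for all }k\ge0,\ N\ge1 .
\end{equation}
Consequently, there is $c>0$ such that $\tr(\MMSE-\bB_k)\le\exp(1-cN)$ whenever $k+2\ge cN\ge2$.
\end{Thm}
\begin{proof}
See Appendix \ref{appanalytic}.
\end{proof}

In a curved scalar model, Proposition \ref{curv} gives $\Gamma_m\ge(c'm)^m$ for some $c'>0$ and all $m\ge2$. By Theorem \ref{converse}, the factor $C(k+2)$ in \eqref{uniform} then cannot be replaced by $o(k)$, for any bounds of interaction order at most $k+1$.

\section{Examples}\label{examples}
We consider three problems. In the first the new bound is evaluated in closed form, the second is an array processing model from \cite{AT}, and in the third all the constants $\Gamma_m$ are explicit.

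\subsection{Location Estimation in Cauchy Noise}
Let $x_n-\theta$ be standard Cauchy and $\theta\sim\mathcal N(0,1/\tau)$. The score is holomorphic and bounded in the strip $|{\rm Im}\,\theta|\le1/2$, and C1, C2 and C4 hold. Let $\tilde\theta$ be the order statistic of rank $\lceil N/2\rceil$, and let $F$ be the Cauchy distribution function. The Chernoff bound gives
\[
\Pr(|\tilde\theta-\theta|>u)\le2\big(4F(u)(1-F(u))\big)^{N/2}\le2(1+cu^2)^{-N/4},
\]
and integrating this tail gives C5 and C3.

Write $x-\theta=\tan(\omega/2)$, with $\omega$ uniform on $(-\pi,\pi)$. Then
\[
\xi_1=\sin\omega,\qquad \xi_2=-\cos\omega-\tfrac12\cos2\omega,\qquad
\xi_3=-\tfrac32\sin\omega-\tfrac32\sin2\omega-\tfrac12\sin3\omega,
\]
with $J=1/2$, $\mu_3=0$ and $\mu_4=3/4$. When the Fisher information is constant and the prior is Gaussian, the best parameter-dependent weight is constant \cite[Eq. (3.20)]{Tsang}. Thus no WBCRB, including the AT-BCRB, exceeds $B_0=(N/2+\tau)^{-1}$.

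By \eqref{W1}, the weights of $B_1$ span the same space as $1$ and $NZ_2$, whose means are $1$ and $0$. After scaling by $N$, their auxiliary functions are $NZ_1-\tau\theta$ and $NZ_2(NZ_1-\tau\theta)+NZ_3$. Using $\E[\xi_2^2]=5/8$, $\E[\xi_1(\xi_1\xi_2+\xi_3)]=-5/8$ and $\E[(\xi_1\xi_2+\xi_3)^2]=49/16$, their Gram matrix and the bound are
\[
\begin{bmatrix}N/2+\tau&-5N/8\\-5N/8&N(5N+10\tau+44)/16\end{bmatrix},\qquad
B_1=\Big(\frac N2+\tau-\frac{25N}{20N+40\tau+176}\Big)^{-1}.
\]
Hence $B_1$ is strictly larger than the optimal WBCRB at every $N$. For $N=10$ and $\tau=1$ the improvement is $11\%$. Moreover, \eqref{scalarK} gives $T_2=4yz_2$ and $T_3=8yz_2^2+4y^2z_3+2y^3$, so that
\[
\MMSE-B_0=\frac5{N^2}+O(N^{-3}),\qquad \MMSE-B_1=\frac{47}{N^3}+O(N^{-4}).
\]

\subsection{Direction-of-Arrival Estimation}
A half-wavelength uniform linear array with at least two sensors observes a Gaussian source in white Gaussian noise, both of known power. Let $|\theta|<\theta_0<90^\circ$, with prior proportional to $\exp(-1/(\theta_0^2-\theta^2))$. Conditions C1 and C2 hold with $r=(\theta_0-|\theta|)/4$. The covariance between two adjacent sensors is a bi-Lipschitz function of $\theta$ on $[-\theta_0,\theta_0]$, so fitting it to its sample value gives C3.

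Let ${\bf P}={\bf a}{\bf a}^H$, where ${\bf a}(\theta)$ is the steering vector. Up to a term free of $\theta$, the log-likelihood of a snapshot $x$ is proportional to $x^H{\bf P}x$. Thus $\kappa=0$ would require ${\bf P}''$ to be a multiple of ${\bf P}'$. This is impossible: $\tr\,{\bf P}^2$ is constant, which gives $\tr({\bf P}{\bf P}')=0$ and $\tr({\bf P}{\bf P}'')=-\tr({\bf P}'{\bf P}')<0$. The model is therefore curved. Every WBCRB and every Bhattacharyya bound of fixed order has a gap of order at least $N^{-2}$, whereas the gap of $B_k$ has exact order $N^{-(k+2)}$.

\subsection{Rate Estimation}
Let $p(x|\theta)=\theta\exp(-\theta x)$ for $x>0$, with a log-normal prior. Conditions C1--C3 hold with $r=\min(\theta,1)/2$ and $\tilde\theta=N/\sum_nx_n$. Here $\xi_j=0$ for $j\ge2$, so the variables $z_j$, $j\ge2$, can be dropped. Then $V=\theta^2\partial$ on functions of $\theta$, and $T_m=\theta^{m+1}y^m$. Since $J=\theta^{-2}$,
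\[
\MMSE-B_k=\frac{(k+2)!\,\E[\theta^2]}{N^{k+2}}+O\big(N^{-(k+3)}\big).
\]
Each order improves on the previous one, although the model has no curvature.

\section{Conclusion}\label{conclusion}
Weights that depend only on the parameter can make the BCRB tight to first order, and in general no further. Explicit weights that are polynomials of degree $k$ in averages of log-likelihood derivatives give bounds that agree with the MMSE through order $N^{-(k+1)}$. These bounds are valid at every sample size and are computed from single-sample moments. Their leading gap is the smallest possible for their interaction order, and in analytic models they become exponentially tight as the order grows.

The results require more smoothness than the first-order theory. In particular, they do not cover the Beta$(2.1,2.1)$ and raised-cosine priors used in the simulations of \cite{AT}. The number of terms in the weights also grows quickly with $k$ and $M$, so the low orders are the ones of most practical use.

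\appendices
\section{Auxiliary Lemmas}
Call a polynomial \emph{regular} if its coefficients are polynomials in the entries of $\bJ^{-1}$, $\nabla\log\pi$, $\mu_\alpha$, $\sigma_{\alpha,\beta}$ and their derivatives. Regularity is preserved by $D_i^0$, $D_i^-$, $\cA'$, $\cA''$ and $\cL$. Apart from the term $\bS_0$, the vector $\bth$ enters $\bW$ and $\bS$ only after being differentiated. Hence all $\bW_j$, $\bQ_j$, $\bU_j$ are regular, and so are $\bS_j$, $\bT_j$ for $j\ge1$.

\begin{Lemm}[Moments]\label{moments}
Assume C1 and C2. Let $F$ be a regular polynomial whose terms have grade at least $m$. Then $\E[F]$ is a polynomial in $1/N$, and
\[
\E[F]=O(N^{-\lceil m/2\rceil}),\qquad \|F\|_q=O(N^{-m/2})\quad(q<\infty).
\]
Moreover, $N^{m/2}\E[F|\bth]$ converges almost surely and in $L^1$ to $\E[F_m|_{z=\zeta,\eps=1}|\bth]$. Here, given $\bth$, the $\zeta_\alpha$ are centered and jointly Gaussian with covariances $\sigma_{\alpha,\beta}$.
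\end{Lemm}
\begin{proof}
Cumulants of independent variables add, so the moment-cumulant formula reads
\begin{equation}\label{cumulant}
\E[Z_{\alpha_1}\cdots Z_{\alpha_d}|\bth]=\sum_\varpi N^{|\varpi|-d}\prod_{I\in\varpi}{\rm cum}(\xi_{\alpha_j},\,j\in I\,|\,\bth),
\end{equation}
where $\varpi$ ranges over the partitions of $\{1,\dots,d\}$. Partitions with a singleton contribute zero. The others have $|\varpi|\le d/2$, with equality only for pairings, whose sum is $N^{-d/2}$ times the Gaussian moment. By C2 and H\"older's inequality, all products of coefficients and cumulants are integrable. This proves the polynomial form, the limit, and $\E[F]=O(N^{-m/2})$. The exponent can be rounded up because only integer powers of $N$ occur. Applying the result to $F^q$, with $q$ even, gives the $L^q$ estimate.
\end{proof}

\begin{Lemm}[Integration by parts]\label{parts}
Assume C1 and C2. If $\bw$ is a row of regular polynomials, then $\cA\bw$ is an auxiliary function and $-\E[\bth\,\cA\bw]=\E[\bw]^T/N$.
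\end{Lemm}
\begin{proof}
By Lemma \ref{moments}, $\bw$ and $\cA\bw$ have moments of all orders. Let $d(\bth)=\min(1,{\rm dist}(\bth,\Omega^c))\ge r(\bth)$ and $\gamma(u)=\min(1,\max(u,0))$. The functions $\chi_n=\gamma(nd(\bth)-1)\gamma(2-|\bth|/n)$ are Lipschitz and compactly supported in $\Omega$. Almost everywhere, $\chi_n\to1$, $\nabla\chi_n\to{\bf0}$ and $|\nabla\chi_n|\le3/r$. For bounded measurable $g(\bx)$ and $h\in\{1,\theta_1,\dots,\theta_M\}$, integration by parts in $\bth$ gives
\[
\E[gh\chi_n\,\cA\bw]=-N^{-1}\E[g\,\bw\nabla(h\chi_n)].
\]
Both integrands are dominated by a multiple of the integrable function $(1+|\bth|)(|\cA\bw|+|\bw|/r)$. Let $n\to\infty$. The case $h=1$ gives $\E[\cA\bw|\bx]=0$, and the case $g=1$, $h=\theta_i$ gives the stated identity.
\end{proof}

\begin{Lemm}[Approximation of the estimation error]\label{approx}
Assume C1--C3, and let $\bphi_k=\cA(\bW_0+\dots+\bW_k)$. Then each of
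\[
\|\hat\bth_k-\bth-\bphi_k\|_2,\qquad\|\hat\bth_k-\E[\bth|\bx]\|_2,\qquad\|\be-\bphi_k\|_2,\qquad\|\be-\bR_k\|_2
\]
is $O(N^{-(k+2)/2})$.
\end{Lemm}
\begin{proof}
Comparing grades in Lemma \ref{formal} gives $\bS_j=\cA'\bW_{j-1}+\cA''\bW_{j-2}$ for $j\ge1$, with $\bW_{-1}={\bf0}$, and $D_i^0\bS_j=-D_i^-\bS_{j+1}$ for $j\ge0$. Summing over $j$,
\begin{equation}\label{telescope}
\bphi_k-\bR_k=\cA''\bW_k=\bS_{k+2}-\cA'\bW_{k+1},\qquad
D_i(\bth+\bR_k)=-D_i^-\bS_{k+2}.
\end{equation}
Let $\Delta=|\tilde\bth-\bth|$ and $\cE=\{\Delta\le r(\bth),\ |\bR_k(\bx,\bth)|\le1/2\}$. On $\cE$, the vector $\bth+\bR_k(\bx,\bth)-\tilde\bth$ lies in the unit ball and is fixed by $\Pi$. Since $\Pi$ is 1-Lipschitz, on $\cE$ we have
\[
|\hat\bth_k-\bth-\bR_k(\bx,\bth)|\le|\tilde\bth+\bR_k(\bx,\tilde\bth)-\bth-\bR_k(\bx,\bth)|.
\]
Integrating the second identity of \eqref{telescope} along the segment $[\bth,\tilde\bth]$, we obtain
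\begin{equation}\label{key}
|\hat\bth_k-\bth-\bphi_k|\le|\bS_{k+2}-\cA'\bW_{k+1}|
+1_\cE\,\Delta\sup_{\bt\in[\bth,\tilde\bth]}\sum_i|D_i^-\bS_{k+2}(\bx,\bt)|
+1_{\cE^c}(1+\Delta+|\bR_k|).
\end{equation}
The first term has grade $k+2$, so its $L^2$ norm is $O(N^{-(k+2)/2})$.

For the second term, on $\cE$ and along the segment,
\[
|Z_\alpha(\bx,\bt)|\le|Z_\alpha(\bx,\bth)|+\frac\Delta N\sum_{n=1}^N\ \sup_{|\bt'-\bth|\le r(\bth)}|\nabla\xi_\alpha(x_n,\bt')| .
\]
The right side is $O(N^{-1/2})$ in every $L^q$, by C2, C3 and Lemma \ref{moments}. The polynomial $D_i^-\bS_{k+2}$ has grade $k+1$, and by C2 the suprema of its coefficients have all moments. H\"older's inequality bounds the second term by $O(N^{-(k+2)/2})$ in $L^2$.

Finally, $\Pr(\cE^c)\le\E[(\Delta/r)^q]+\E[|2\bR_k|^q]=O(N^{-q/2})$ for every $q$, while $\|1+\Delta+|\bR_k|\|_4=O(1)$. The third term is thus smaller in $L^2$ than any power of $1/N$. This proves the first estimate.

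By Lemma \ref{parts}, $\E[\be-\bphi_k|\bx]={\bf0}$, and so
\begin{equation}\label{pyth}
\|\hat\bth_k-\bth-\bphi_k\|_2^2=\|\hat\bth_k-\E[\bth|\bx]\|_2^2+\|\be-\bphi_k\|_2^2 .
\end{equation}
This gives the second and third estimates. The fourth follows from the third and \eqref{telescope}.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{appmain}
By Lemma \ref{parts}, $\bB_k=\bB(\cA\bW^{(k)})$. The rows of $\bW^{(k)}$ are among those of $\bW^{(k+1)}$, so the inequalities of Part 1 follow from \eqref{square}. The polynomial form follows from \eqref{cumulant}.

For Part 2, put $m=k+2$. Regard $y_i$ as a multiplication operator. Then $[\cL,y_i]=-2D_i^-$, which commutes with $\cL$. Hence
\begin{equation}\label{creation}
\wick{y_iF}=(y_i+\eps D_i^-)\wick F,\qquad\text{and so}\qquad
\cA'\wick{\bQ_{m-1}}=\wick{\bT_m}.
\end{equation}
Choose the constant matrix $\bC$ so that
\[
\bC\cA\bW^{(k)}=\cA(\bW_0+\dots+\bW_k+\bU_k)=\bphi_m-\cA\bW_m-\cA\wick{\bQ_{m-1}} .
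\]
By \eqref{creation},
\[
\be-\bC\cA\bW^{(k)}=\wick{\bT_m}+{\bf F}+(\be-\bphi_m),\qquad
{\bf F}=\cA\bW_m+\cA''\wick{\bQ_{m-1}} .
\]
The polynomial ${\bf F}$ is regular, with terms of grade at least $m+1$. By Lemmas \ref{moments} and \ref{approx}, the three summands have $L^2$ norms $O(N^{-m/2})$, $O(N^{-(m+1)/2})$ and $O(N^{-(m+2)/2})$. The product $\wick{\bT_m}\,{\bf F}^T$ has grade at least $2m+1$, so its expectation is $O(N^{-m-1})$ by the rounding in Lemma \ref{moments}. The other cross terms are $O(N^{-m-1})$ by the Cauchy-Schwarz inequality. Thus \eqref{gap} gives
\[
\MMSE-\bB_k\preceq\E\big[(\wick{\bT_m})(\wick{\bT_m})^T\big]+O(N^{-m-1})\bI .
\]
For centered jointly Gaussian variables, the expected product of two Wick monomials of degree $m$ is the sum, over the $m!$ matchings of their factors, of the products of covariances \cite[Ch. 3]{Janson}. By Lemma \ref{moments} and \eqref{Gamma}, $N^m\E[(\wick{\bT_m})(\wick{\bT_m})^T]$ therefore tends to $\bGam_m$. It is a polynomial in $1/N$, so it equals $\bGam_m+O(1/N)$. This proves the upper estimate in \eqref{maingap}.

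The matching lower estimate is Theorem \ref{converse} applied to $\cA\bW^{(k)}$. The proof of that theorem below does not use the present one. Finally, by Lemma \ref{approx},
\[
\MSE(\hat\bth_{k+1})-\MMSE=\E\big[(\hat\bth_{k+1}-\E[\bth|\bx])(\hat\bth_{k+1}-\E[\bth|\bx])^T\big]=O(N^{-(k+3)}),
\]
which completes the proof. \qed

\section{Proof of Theorem \ref{converse}}\label{appconverse}
Put $m=k+2$. Since $\MMSE-\bB(\bpsi)\succeq{\bf0}$, it suffices to consider large $N$. We test the error against the degenerate U-statistic \cite{Hoeffding}
\[
\bY=N^{-m}\sum_{n_1,\dots,n_m\ {\rm distinct}}\bh_m(x_{n_1},\dots,x_{n_m},\bth).
\]
Given $\bth$, the symmetric kernel $\bh_m$ has zero mean in each sample argument. Hence $\bY$ is orthogonal to every square-integrable function of interaction order at most $m-1$, and
\[
\E[\bY\bY^T]=\frac{N(N-1)\cdots(N-m+1)}{N^{2m}}\bGam_m=N^{-m}\bGam_m+O(N^{-m-1}).
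\]
By Lemma \ref{approx} and the Cauchy-Schwarz inequality, $\E[\be\bY^T]=\E[\bR_m\bY^T]+O(N^{-m-1})$.

In $\bR_m=\bS_1+\dots+\bS_{m+1}$, every term other than $\bT_m$ and $\bT_{m+1}$ has degree at most $m-1$ in $z$, and is therefore orthogonal to $\bY$. The difference $\bT_m-\bY$ is a sum over index tuples with a repetition, so it is also orthogonal to $\bY$. The matrix $\E[\bT_{m+1}\bY^T]$ is $N^{-2m-1}$ times a sum of uniformly bounded terms over $2m+1$ sample indices. A term vanishes unless each index value occurs at least twice. Only $O(N^m)$ terms survive, so this matrix is $O(N^{-m-1})$. Altogether,
\[
\E[\be\bY^T]=N^{-m}\bGam_m+O(N^{-m-1}).
\]
Now take $\bC=\bH\bG^\dagger$ in \eqref{gap}, and let ${\bf a}$ be a unit vector. Using $u^2\ge2uv-v^2$ and $\E[\bpsi\bY^T]={\bf0}$,
\begin{align*}
{\bf a}^T\big(\MMSE-\bB(\bpsi)\big){\bf a}&=\E\big[({\bf a}^T(\be-\bC\bpsi))^2\big]\\
&\ge2{\bf a}^T\E[\be\bY^T]{\bf a}-{\bf a}^T\E[\bY\bY^T]{\bf a}
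=N^{-m}{\bf a}^T\bGam_m{\bf a}+O(N^{-m-1}).
\end{align*}
The remainder does not depend on $\bpsi$ and is uniform in ${\bf a}$. \qed

\section{Proof of Proposition \ref{bhatt}}\label{appbhatt}
We may assume $d\ge2$. Put
\[
\lambda_j=N^{-j/2}\,\partial^jf_{\bx|\theta}/f_{\bx|\theta}=N^{j/2}(y+\eps D)^j1,
\]
and let $\mathcal V$ be the set of combinations of $\lambda_0,\dots,\lambda_d$ with $\theta$-dependent coefficients. By \eqref{creation}, the part of lowest grade in $(y+\eps D)^j1$ is $\wick{y^j}$. Let $\nu$ be as in \eqref{Tm}. The Gaussian counterparts of $y$ and $\nu$ are independent. By Lemma \ref{moments}, for almost every $\theta$ the conditional Gram matrix of $(\lambda_0,\dots,\lambda_d,Ny\nu/J^2)$ converges to
\[
{\rm diag}\big(1,\ J,\ 2!\,J^2,\ \dots,\ d!\,J^d,\ \kappa^2/J\big).
\]
The first $d+1$ diagonal entries are positive. The conditional squared distance from $Ny\nu/J^2$ to $\mathcal V$, which is a Schur complement of the Gram matrix, therefore converges to $\kappa^2/J$.

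By Lemma \ref{approx}, $\|\be-S_1-S_2\|_2=O(N^{-3/2})$. Here $S_1=y/J$, and by \eqref{Tm}, $S_2-y\nu/J^2$ is a combination of $y^2$ and $\eps$ with regular coefficients. Also $y^2=\eps\lambda_2+\eps J-\eps z_2$, and $\eps z_2$ has grade three. Thus $\be-y\nu/J^2$ is within $O(N^{-3/2})$ of $\mathcal V$ in $L^2$. Since $\bC\bpsi\in\mathcal V$, \eqref{gap} gives
\[
N\big(\MMSE-\bB(\bpsi)\big)^{1/2}\ge\inf_{v\in\mathcal V}\|Ny\nu/J^2-v\|_2-O(N^{-1/2}).
\]
The squared infimum is at least the prior average of the conditional squared distance, and Fatou's lemma completes the proof. \qed

\section{Proof of Theorem \ref{analytic}}\label{appanalytic}
We first bound the polynomials $\bW_j$ and $\bS_j$, using the classical device of Cauchy estimates on nested domains, and then return to \eqref{key}. In this appendix, constants depend only on $M$, $r_0$, $c_0$ and $\|\bth\|_2$.

Put $\rho=r_0/8$. For a complex sequence $z=(z_\alpha)$, let $[z]=\sup_\alpha\rho^{|\alpha|}|z_\alpha|/\alpha!$. For real $\bt$ with $|\bt-\bth|\le r_0/2$, Cauchy's estimate on the polydisc of radius $4\rho$ about $\bt$ gives
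\begin{equation}\label{cauchy1}
\frac{\rho^{|\alpha|}}{\alpha!}\big(|\partial^\alpha\ell(x,\bt)|+|\partial^{\alpha+i}\ell(x,\bt)|\big)\le C4^{-|\alpha|}b(x,\bth).
\end{equation}
Setting $\bt=\bth$ and taking conditional expectations, we obtain, uniformly on $\mathbb R^M$,
\begin{equation}\label{cauchy2}
\frac{\rho^{|\alpha|}}{\alpha!}\big(|\mu_\alpha|+|\mu_{\alpha+i}|+|\sigma_{\alpha,i}|\big)\le C4^{-|\alpha|}.
\end{equation}

\begin{Lemm}\label{growth}
Let $\bt$ be real with $|\bt-\bth|\le r_0/2$, and write $b_\pi=b_\pi(\bth)$. For complex $z$, $\eps>0$ and $j\ge1$,
\[
|\bW_j(\bt,z,\eps)|+|\bS_j(\bt,z,\eps)|\le C^j\Big([z]+\sqrt{\eps(j+b_\pi^2)}\Big)^j .
\]
\end{Lemm}
\begin{proof}
By \eqref{Wdef}, $\bW_j=\sum_{2l\le j}\eps^l(\cK\bg_l)_{j-2l}$ and $\bS_j=\sum_{2l\le j}\eps^l(\cP\bg_l)_{j-2l}$. By homogeneity it suffices to show that, for $[z]\le1$ and $d+l\ge1$,
\begin{equation}\label{coef}
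|(\cK\bg_l)_d(\bt,z)|+|(\cP\bg_l)_d(\bt,z)|\le C^{d+l+1}(l+b_\pi^2)^l .
\end{equation}
We may replace $\bg_0$ by $\bg_0-\bt$, since a constant affects none of these quantities.

\emph{Step 1: score coordinates.} By \eqref{cauchy2}, the function
\[
L(\bv,s)=\sum_{|\alpha|\ge1}\big(\mu_\alpha(\bt)+sz_\alpha\big)\frac{\bv^\alpha}{\alpha!}
\]
is holomorphic and bounded by $C$ for $|\bv|<\rho/2$, $|s|<1$. Its gradient and Hessian in $\bv$ at the origin are ${\bf0}$ and $-\bJ(\bt)$. Consider the map
\[
\bv\mapsto\bv+\bJ^{-1}(\bt)\big(\nabla_\bv L(\bv,s)-\by\big).
\]
By Cauchy's estimates and $\bJ^{-1}\preceq c_0\bI$, there are positive constants $\rho_1\le\rho/4$, $\eta$ and $s_0$ such that this map is a $\frac12$-contraction of $\{|\bv|\le\rho_1\}$ into itself whenever $|\by|<\eta$ and $|s|<s_0$. Its fixed point $\bv(\by,s)$ is holomorphic and inverts $\by=\nabla_\bv L(\bv,s)$. The Hessian of $L$ is bounded by $C$ on this set. After decreasing $s_0$, the point $\by_s=\nabla_\bv L({\bf0},s)$ satisfies $|\by_s|\le\eta/4$, and $\bv(\by_s,s)={\bf0}$ by uniqueness.

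\emph{Step 2: identification of the formal series.} Define a ring homomorphism $\Phi$ from $\eps$-free formal series to formal power series in $(\bv,s)$. It sends a coefficient function $a$ to the Taylor series of $a(\bt+\bv)$, and $z_\alpha$ to the Taylor series of $\partial_\bv^\alpha L(\bv,s)-\mu_\alpha(\bt+\bv)$. The latter has no constant term, so $\Phi$ is well defined on infinite series. Checking on the coefficients and on the $u_\alpha$ gives
\begin{equation}\label{Phi}
\Phi D_i=\frac{\partial}{\partial v_i}\Phi,\qquad (\Phi F)|_{\bv={\bf0}}=\sum_ds^dF_d(\bt,z).
\end{equation}
Under $\Phi$, the score $\by$ becomes $\nabla_\bv L$ and $\hat\bJ$ becomes $-\nabla^2_\bv L$. In the coordinates $(\by,s)$, the operator $V_i$ thus becomes $-\partial/\partial y_i$. For a function $g(\by,s)$ holomorphic near the origin, the series \eqref{PK} become
\begin{equation}\label{PKint}
\cP g=g({\bf0},s),\qquad \cK_ig=-\int_0^1\frac{\partial g}{\partial y_i}(u\by,s)\,du .
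\end{equation}
To see this, expand $g$ in its Taylor series about $\by$ and use $\int_0^1(1-u)^{|\alpha|}du=1/(|\alpha|+1)$. These expansions converge uniformly near the origin, and the term with index $\alpha$ vanishes there to order $|\alpha|$. Their analytic and formal sums therefore agree. By induction on $l$, the series $\Phi\bg_l$, $\Phi\cK\bg_l$ and $\Phi\cP\bg_l$ are the Taylor series of the holomorphic functions obtained from $\bg_0=\bv(\by,s)$ by using \eqref{PKint}.

\emph{Step 3: estimates.} Let $|g|_a$ be the supremum of $|g|$ over $|\by|<a$, $|s|<s_0$, and let $\eta/4\le a'<a\le\eta$. For $|\by|\le a'$, the first and second $\by$-derivatives of $g$ at $u\by$ are bounded by $C|g|_a(a-ua')^{-1}$ and $C|g|_a(a-ua')^{-2}$. Since $\int_0^1(a-ua')^{-2}du=1/(a(a-a'))$, \eqref{PKint} and the Cauchy-Schwarz inequality give
\[
|\cK g|_{a'}\le C(a-a')^{-1/2}|g|_a,\qquad|\nabla_\by\cK g|_{a'}\le C(a-a')^{-1}|g|_a .
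\]
The derivatives $\partial/\partial v_i$ are combinations of the $\partial/\partial y_j$ with bounded coefficients, and $|\nabla\log\pi(\bt+\bv)|\le b_\pi$. Hence
\[
|\delta\cK g|_{a'}\le C\big((a-a')^{-1}+b_\pi^2\big)|g|_a .
\]
Applying this $l$ times with decrements $\eta/(2l)$ yields $|\bg_l|_{\eta/2}\le C^{l+1}(l+b_\pi^2)^l$. A bound of the same form holds for $\cK\bg_l$ and $\cP\bg_l$ at $(\by_s,s)$, for $|s|<s_0$. By \eqref{Phi}, the quantities in \eqref{coef} are the Taylor coefficients of these functions of $s$. Cauchy's estimate in $s$ proves \eqref{coef}.
\end{proof}

We now prove the theorem. Put $m=k+2$. If $8m>N/c_0$, then \eqref{uniform} holds for a large enough $C$, because its middle term is at most $\|\bth\|_2^2$. Assume therefore that $8m\le N/c_0$. Define
\[
\bar b=\frac1N\sum_nb(x_n,\bth),\qquad
\Lambda=[Z(\bx,\bth)]+\Delta(1+\bar b)+\sqrt{(m+b_\pi^2)/N}.
\]
We use the moment form of Bernstein's inequality \cite[Ch. 2]{BLM}: if $N$ i.i.d. centered variables have $L^q$ norms at most $Kq$ for all $q\ge1$, then their average has $L^q$ norm at most $CK(\sqrt{q/N}+q/N)$. Apply it, given $\bth$, to each $Z_\alpha$ using \eqref{cauchy1} and \eqref{cauchy2}, and sum over $\alpha$. This gives $\|[Z]\|_{4m}\le C\sqrt{m/N}$. The same inequality gives $\|\bar b\|_{8m}\le C$. Together with C4 and C5,
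\begin{equation}\label{Lambda}
\|\Lambda\|_{4m}\le C\sqrt{m/N}.
\end{equation}

Since $\Omega=\mathbb R^M$, the pointwise inequality \eqref{key} holds with $r=r_0/2$. Let $\bt=\bth$, or let $\Delta\le r_0/2$ and $\bt\in[\bth,\tilde\bth]$. By \eqref{cauchy1} and \eqref{cauchy2}, $[\partial_iZ]\le C(1+\bar b)$ on the segment from $\bth$ to $\bt$, so $[Z(\bx,\bt)]\le C\Lambda$. Lemma \ref{growth} then gives, for a constant $C_1$,
\[
|\bW_j(\bx,\bt)|+|\bS_j(\bx,\bt)|\le(C_1\Lambda)^j,\qquad1\le j\le m .
\]
The operator $D_i^-$ is the derivative in $z$ along the sequence $-(\sigma_{\alpha,i})_\alpha$, whose norm $[\cdot]$ is bounded by \eqref{cauchy2}. Applying Lemma \ref{growth} on a complex disc of radius $\Lambda$ in this direction, and then Cauchy's estimate, gives
\[
|D_i^-\bS_m(\bx,\bt)|\le C^m\Lambda^{m-1},\qquad|D_i^-\bW_{m-1}(\bx,\bt)|\le C^m\Lambda^{m-2}.
\]
Since $\Delta\le\Lambda$, $|Z_i(\bx,\bth)|\le C\Lambda$ and $1/N\le\Lambda^2$, the first two terms of \eqref{key} are at most $(C\Lambda)^m$. By \eqref{Lambda}, their $L^2$ norms are at most $(Cm/N)^{m/2}$.

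For the third term, put $a_0=\min(r_0/2,1/(3C_1))$. If $\Lambda\le a_0$, then $\Delta\le r_0/2$ and $|\bR_k|\le\sum_{j\ge1}3^{-j}=1/2$, so $\cE$ occurs. Markov's inequality and \eqref{Lambda} give
\[
\Pr(\cE^c)^{1/4}\le(\|\Lambda\|_{4m}/a_0)^m\le(Cm/N)^{m/2}.
\]
Also, since $m\le N$,
\[
\big\|1+\Delta+|\bR_k|\big\|_4\le1+\|\Lambda\|_4+\sum_{j=1}^{m-1}(C_1\|\Lambda\|_{4m})^j\le C^m .
\]
By H\"older's inequality, the third term also has $L^2$ norm at most $(Cm/N)^{m/2}$. Finally, $\bphi_k$ is a constant matrix times $\cA\bW^{(k)}$, so \eqref{gap} and \eqref{pyth} yield
\[
\tr(\MMSE-\bB_k)\le\|\be-\bphi_k\|_2^2\le\|\hat\bth_k-\bth-\bphi_k\|_2^2\le(Cm/N)^m ,
\]
which is \eqref{uniform}.

For the last claim, take $c=\exp(-1)/C$, with $C$ the constant in \eqref{uniform}. At order $\lfloor cN\rfloor-2$, \eqref{uniform} bounds the gap by $\exp(-\lfloor cN\rfloor)\le\exp(1-cN)$. The same bound holds at all higher orders, because $\bB_k$ increases with $k$. \qed

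\end{document}
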